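# Newton's method on complex manifolds and their subvarieties: small residuals for sections of positive bundles in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is given that solves a holomorphic section of a Griffiths-positive vector bundle, of rank at most the dimension, to residual ε from any initial point. The input is accessed through charts and Taylor coefficients. The number of arithmetic operations is polynomial in the dimension, in the reciprocal of the positivity available in one chart, and in the logarithms of 1/ε and of a bound on the data. The same holds on any irreducible subvariety of dimension at least the rank, given equations for it and one point at which they are transverse. The geometry of the subvariety enters only through the logarithm of a Jacobian at that point. For nondegenerate square problems, an initial point for quadratically convergent Newton iteration is obtained at a cost polynomial in the logarithm of the condition number. Applications to projective varieties are provided.

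*Keywords:* Newton's method; complex manifold; positive vector bundle; Smale's point estimate theory; worst-case complexity.

## 1. Introduction

Newton's method is very fast once it has been started well, and Smale's point estimate theory (Smale, 1986; Blum *et al.*, 1998) certifies a good start from data at one point. Dedieu *et al.* (2003) carried this theory to Riemannian manifolds. Li & Wang (2006) replaced analyticity by γ-conditions along broken geodesics. For a vector field $X$ they obtained the convergence criterion

$$\beta\le(2-\sqrt2)\,\mathbf r_p\quad\text{and}\quad \alpha=\beta\gamma\le 3-2\sqrt2, \tag{1.1}$$

where $\beta=\|\mathrm DX(p)^{-1}X(p)\|$ and $\mathbf r_p$ is the injectivity radius. Sections of vector bundles were treated in Li & Wang (2008). No curvature constant occurs in (1.1). However, such a criterion does not say how to find a point that satisfies it.

On projective space, finding such a point in average polynomial time is the 17th problem of Smale (1998). Building on Shub & Smale (1993), it was solved through the work of Beltrán & Pardo (2009), Bürgisser & Cucker (2011) and Lairez (2017); see also Lairez (2020). Eigenpairs of matrices and sparse systems are treated in Armentano *et al.* (2018) and Malajovich (2020). These methods need a start system suited to a particular manifold, and their bounds involve condition numbers or random input. Worst-case methods such as that of Renegar (1989) are exponential in the dimension. On a general manifold, the damped Newton method of Bortoloti *et al.* (2020) converges provided that it has a nonsingular accumulation point.

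The present paper gives a worst-case polynomial bound in a general setting where geometry guarantees a zero. On a compact complex variety, every holomorphic section of a Griffiths-positive bundle of rank at most the dimension vanishes somewhere (cf. Griffiths, 1969; Lazarsfeld, 2004). We make this statement effective.

The hypothesis used is the $(\kappa,\Gamma)$-condition of Definition 2.1. In it, $\kappa$ measures the positivity seen in one chart $\psi_p$, and $\Gamma$ bounds the data in the charts. It holds for every Griffiths-positive bundle on a compact complex manifold, and on projective space one can take $\kappa=1/4$. Cost means the number of arithmetic operations and requests for local data, as specified in Section 2.

**THEOREM 1.1** Let $M$ be a complex manifold of dimension $m$. Let $X$ and $g$ be holomorphic sections of bundles of ranks $\ell\ge1$ and $c\ge0$, with $\ell+c\le m$, that satisfy the $(\kappa,\Gamma)$-condition. Let $p_0$ be a zero of $g$ at which $\mathrm Dg$ has rank $c$; if $c=0$, any point will do. Let $Z$ be the irreducible component of $\{g=0\}$ through $p_0$, and let $J$ be the product of the singular values of $\mathrm Dg(p_0)$ in the chart at $p_0$.

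There is a deterministic algorithm which, given $p_0$, $\kappa$, $\Gamma$ and $\varepsilon\in(0,1/2)$, computes a point $p$ such that

$$\|X(p)\|\le\varepsilon\quad\text{and}\quad \psi_p(y)\in Z\ \text{ for some } |y|\le\varepsilon .$$

Its cost is bounded by a fixed polynomial in $m$, $1/\kappa$, $\log\Gamma$, $\log(1/\varepsilon)$ and $\log^+(1/J)$.

No start system is used, and nothing is assumed about the conditioning of $X$. The variety $Z$ may be singular, may have exponential degree and may meet other components of $\{g=0\}$. Its curvature and injectivity radius play no role. The output is close to $Z$ itself, which is much more than saying that $g$ is small there.

For polynomial equations the theorem takes the following form.

**THEOREM 1.2** Let $g_1,\dots,g_c,f_1,\dots,f_\ell$ be forms on $\mathbb C^{m+1}$, with $\ell\ge1$ and $\ell+c\le m$. Suppose that they have degrees between $1$ and $d$, are bounded by $1$ on the unit sphere and are given by a division-free straight-line program of length $S$. Let $p_0$ be a unit vector with $g(p_0)=0$ such that the product $J$ of the $c$ singular values of $\mathrm Dg(p_0)$ is positive. Let $Z\subset\mathbb P^m$ be the irreducible component of $\{g=0\}$ through $p_0$.

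For $\varepsilon\in(0,1/2)$, a unit vector $p$ with

$$\operatorname{dist}([p],Z)\le\varepsilon\quad\text{and}\quad\max_i|f_i(p)|\le\varepsilon$$

can be computed deterministically in a number of arithmetic operations polynomial in $m$, $d$, $S$, $\log(1/\varepsilon)$ and $\log^+(1/J)$.

Thus one regular point of a projective variety suffices to solve on it, in this sense, as many equations as its dimension. We know of no earlier polynomial bound for general positive bundles or for a prescribed irreducible component. For nondegenerate square problems, Section 5 turns the small residual into quadratic convergence of Newton's method.

The proof follows a Newton flow in complex time. We multiply the flow by a holomorphic weight and then move repeatedly towards the nearest time at which the solution leaves the chart. A point estimate locates that time from polynomially many Taylor coefficients. The weight keeps the residual from growing much and keeps the path on $Z$. Positivity of the bundle then turns the displacement into a decrease of the residual.

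Several ingredients are classical. The desingularized Newton flow is that of Branin (1972) and Smale (1976). The use of positivity to exclude local minima of $\|X\|$ is the Morse-theoretic argument of Griffiths (1969). Moving towards points of smaller scale recalls the rescaling argument of Zalcman (1975). Taylor coefficients are used to locate singularities in path tracking by Telen *et al.* (2020), there in order to avoid them.

## 2. Notions and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbf B(x,r)$ for the open ball. Derivatives carry operator norms. We use Cauchy's estimates and Bernstein's inequality for vector-valued maps without comment.

If $\varphi$ maps the disc $|\tau|<R$ holomorphically into $\mathbf B(0,1)$ and $|\varphi(0)|\le b$, the Schwarz–Pick lemma, applied to linear functionals of $\varphi$, gives

$$|\varphi(\tau)|\le\frac{b+t}{1+bt},\qquad t=|\tau|/R. \tag{2.1}$$

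Let $X$ be a holomorphic section of a Hermitian bundle $E$ of rank $\ell$ over $M$, with norm $\|\cdot\|$. Let $g$ be a holomorphic section of a bundle of rank $c$.

**DEFINITION 2.1** Let $0<\kappa\le1$ and $\Gamma\ge2$. The pair $(X,g)$ satisfies the *$(\kappa,\Gamma)$-condition* if each $p\in M$ is equipped with a locally biholomorphic map $\psi_p:\mathbf B(0,3)\subset\mathbb C^m\to M$, $\psi_p(0)=p$, and with holomorphic frames along it, in which the sections read $X_p$ and $g_p$, such that:

- **(C1)** $|X_p|\le\Gamma$ and $|g_p|\le\Gamma$ on $\mathbf B(0,3)$.
- **(C2)** $\|X(\psi_p(z))\|\le e^{-\kappa|z|^2}|X_p(z)|$ for $|z|\le1$, with equality at $z=0$.
- **(C3)** If $|z|\le1$ and $q=\psi_p(z)$, there are a holomorphic map $\chi:\mathbf B(z,1/\Gamma)\to\mathbf B(0,1)$ with $\chi(z)=0$ and a holomorphic matrix $U$ with $\|U\|\le\Gamma$ such that $\psi_p=\psi_q\circ\chi$ and $g_p=U\cdot(g_q\circ\chi)$ on $\mathbf B(z,1/\Gamma)$.

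Condition (C3) is not required when $c=0$.

Condition (C2) is Griffiths positivity read in a normal frame, as the next lemma shows. Recall the curvature in a chart. Suppose that a holomorphic frame has Gram matrix

$$h(z)=I+h_1+h_1^*+h_2+h_2^*+h_{11}+O(|z|^3),$$

where $h_1$, $h_2$ and $h_{11}$ are of type $(1,0)$, $(2,0)$ and $(1,1)$ in $z$. Then the curvature at the origin in the direction $z$ is $h_1^*h_1-h_{11}$. The bundle is Griffiths positive if this matrix is always positive definite for $z\ne0$.

**LEMMA 2.1** Suppose that the real derivatives of $h$ of orders $1,2,3$ are bounded by $b\ge1$ on $\mathbf B(0,1)$, and that $h_1^*h_1-h_{11}\ge\theta|z|^2I$ with $0<\theta\le1$. Put $\rho=\theta/(Cb^3)$, where $C$ is a large absolute constant. After a polynomial change of frame and a dilation of the chart by $\rho$, (C2) holds at this point with $\kappa=\theta\rho^2/4$.

*Proof.* Let $N=I-h_1-h_2+h_1^2$, which is within $1/2$ of $I$ on $\mathbf B(0,3\rho)$. We have

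$$h=(I+h_1+h_2)^*(I+h_1+h_2)+h_{11}-h_1^*h_1+O(b^3|z|^3).$$

Hence, for $|z|\le\rho$,

$$N^*hN\le(1-\theta|z|^2+O(b^3|z|^3))I\le e^{-\theta|z|^2/2}I .$$

Use the frame given by $N$ and replace $z$ by $\rho z$. □

If $M$ is compact and $E$ is Griffiths positive, apply the lemma to translates of finitely many charts. Then (C1) and (C3) hold for some $\Gamma$ by compactness. Note that $1/\kappa$ is polynomial in $b$ and $1/\theta$, with no further dependence on the dimension.

Let $J_p(z)=\|\Lambda^c\mathrm Dg_p(z)\|$ be the product of the singular values of $\mathrm Dg_p(z)$, with $J_p=1$ if $c=0$. A zero of $g$ is *regular* if $\mathrm Dg$ has rank $c$ there. A regular zero lies on exactly one irreducible component of $\{g=0\}$. Consequently, a path of regular zeros stays in one component.

**Cost.** We use a real-number machine (Blum *et al.*, 1998) with comparisons, field operations and square roots. Roots of unity of order a power of two are therefore available. The machine may request the point $\psi_p(z)$. It may also request the Taylor coefficients, up to a given order, of $X_p$, $g_p$, $\mathrm DX_p$ and $\mathrm Dg_p$ along a polynomial curve. Each number returned counts as one operation. For straight-line programs, such requests are answered by arithmetic on truncated power series.

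## 3. Point estimates for a weighted Newton flow

This section is local. Write $x=(\omega,z)\in\mathbb C\times\mathbb C^m$, and let the subscript $0$ denote the $\omega$-component of a vector. Let $F:\mathbf B(0,3)\to\mathbb C^m$ be holomorphic, and let $w$ be an affine function with $w(0)=1$. For integers $A,B\ge1$ define

$$\Delta=\det\partial_zF,\qquad V=\big(\Delta,\,-\operatorname{adj}(\partial_zF)\,\partial_\omega F\big),\qquad Y=w^{A+1}\Delta^{B+1}V .$$

Then $\mathrm DF\cdot Y=0$, so $F$ is constant along the flow of $Y$.

Put $\nu=10^{-4}$. Let $\Theta\ge10^4$ bound $F$, $w$, $V$, $\operatorname{adj}\partial_zF$ and their first two derivatives on $\mathbf B(0,2)$. Suppose that $0<\delta\le\min\{1,|\Delta(0)|\}$, and fix

$$r_0=2\delta^{-B-2},\qquad \Xi\ge(\Theta/\delta)^{3(A+B)+6}. \tag{3.1}$$

Then $\Xi$ bounds $r_0$. It also bounds $Y$ and its first two derivatives on $\mathbf B(0,2)$.

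**DEFINITION 3.1** For $|x|<1$, let $\varphi_x$ be the holomorphic solution of $\varphi'=Y(\varphi)$, $\varphi(0)=x$. The *escape radius* $R(x)\in(0,\infty]$ is the radius of the largest disc about $0$ on which $\varphi_x$ exists and takes values in $\mathbf B(0,1)$.

The local existence theorem and Cauchy's estimate give

$$R(x)\ge(1-|x|)/\Xi,\qquad R(0)\le1/|Y(0)|\le r_0/2. \tag{3.2}$$

Suppose that $R(x)$ is finite. Since $Y$ is bounded on $\mathbf B(0,2)$, the solution extends across the boundary of its disc. By maximality there is an *escape time* $\tau^*$ with $|\tau^*|=R(x)$ and $|\varphi_x(\tau^*)|=1$. By uniqueness of solutions,

$$R(\varphi_x(\tau))\le|\tau^*-\tau|\qquad\text{for }|\tau|<R(x). \tag{3.3}$$

The first lemma shows that the weight is large wherever the escape radius is small.

**LEMMA 3.1** If $|x|\le1-\nu$ and $R(x)<\infty$, then

$$|w(x)|^A|\Delta(x)|^B\ge\frac1{3\Theta^4(A+B+2)R(x)}. \tag{3.4}$$

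If also $R(x)\le3r_0$, then $|\Delta(x)|\ge\Xi^{-1}$ and $|Y_0(x)|\ge\Xi^{-5}$.

*Proof.* As $R(x)$ is finite, $Y(x)\neq0$. Put

$$\rho=\frac{|w(x)\Delta(x)|}{\Theta^3(A+B+2)},$$

so that $0<\rho\le\nu$. On $\mathbf B(x,\rho)$, both $|w|$ and $|\Delta|$ exceed their values at $x$ by a factor of at most $1+1/(A+B+2)$. Hence $|Y|\le3\Theta|w(x)|^{A+1}|\Delta(x)|^{B+1}$ on this ball. The solution stays in the ball for $|\tau|<\rho/\sup|Y|$, which proves (3.4).

If $R(x)\le3r_0$, then (3.4), (3.1) and $|w|,|\Delta|\le\Theta$ show that $|w(x)|^A$ and $|\Delta(x)|^B$ are both at least $\Xi^{-1}$. The last assertions follow, since $Y_0=w^{A+1}\Delta^{B+2}$. □

Gronwall's inequality would bound the amplification of errors only by $\exp(\Xi^{O(1)})$. The first integrals $F$ reduce this to a power of $\Xi$.

**LEMMA 3.2** There is an absolute constant $a\ge2$ with the following property. Let $|\sigma|<R(x)\le\frac32r_0$, and suppose that $|\varphi_x|\le1-\nu$ on the segment $[0,\sigma]$. Let $y:[0,\sigma]\to\mathbf B(0,2)$ be a $C^1$ curve with

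$$|y(0)-x|\le\eta,\qquad|y'-Y(y)|\le\eta,\qquad 0<\eta\le\Xi^{-3a}.$$

Then $|y-\varphi_x|\le\Xi^a\eta$ on $[0,\sigma]$.

*Proof.* Write $\varphi=\varphi_x$. By (3.3), $R(\varphi(\tau))\le3r_0$ on the segment. Thus Lemma 3.1 gives

$$\|\partial_zF(\varphi)^{-1}\|\le\Xi^2,\qquad|Y_0(\varphi)|\ge\Xi^{-5}.$$

The symbol $\lesssim$ denotes inequality up to a fixed power of $\Xi$. Note that $|\sigma|\lesssim1$. Put $u=y-\varphi$, and let $\bar u(\tau)$ be the maximum of $|u|$ on $[0,\tau]$.

Since $\mathrm DF\cdot Y=0$, the function $F\circ\varphi$ is constant and $|(F\circ y)'|\le\Theta\eta$. Hence $|F(y)-F(\varphi)|\lesssim\eta$, and Taylor's formula gives

$$|\mathrm DF(\varphi)u|\lesssim\eta+\bar u^2 .$$

Decompose $u=bY(\varphi)+\xi$, where $b=u_0/Y_0(\varphi)$. Then $\xi_0=0$ and $\mathrm DF(\varphi)\xi=\mathrm DF(\varphi)u$. Therefore $|\xi|\lesssim\eta+\bar u^2$.

Next, $u'=\mathrm DY(\varphi)u+e$ with $|e|\lesssim\eta+\bar u^2$, while $(Y(\varphi))'=\mathrm DY(\varphi)Y(\varphi)$. Differentiating the identity $bY_0(\varphi)=u_0$ yields

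$$b'\,Y_0(\varphi)=\big(\mathrm DY(\varphi)\xi+e\big)_0 .$$

Thus $|b'|\lesssim\eta+\bar u^2$. Also $|b(0)|\lesssim\eta$. Integration now gives

$$\bar u\le C_0(\eta+\bar u^2),$$

where $C_0\geq 1$ is a fixed power of $\Xi$.

Choose $a\ge2$ with $\Xi^a\ge2C_0$. Then $4C_0^2\eta<1$, so the last inequality excludes the value $\bar u=2C_0\eta$. Since $\bar u$ is continuous and $\bar u(0)\le\eta$, it stays below that value. □

Fix $0<\eta\le\Xi^{-3a}$ and an integer $K\ge400\log(1/\eta)$. Let $P_x$ be the Taylor polynomial of $\varphi_x$ of degree $K$, and let $Q$ be the least power of two with $Q\ge10^5K$.

**DEFINITION 3.2** The point $x$ is *$r$-escaping* if $|P_x(r\zeta)|>1-4\nu$ for some $Q$th root of unity $\zeta$.

This test uses finitely many data at $x$. The following point estimate shows that it determines $R(x)$ to within one per cent.

**LEMMA 3.3** Let $|x|\le0.9$ and $\Xi^{-2}\le r\le r_0$.

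(i) If $x$ is $r$-escaping, then $R(x)<1.01r$.

(ii) If $x$ is not $r$-escaping, then $R(x')\ge0.99r$ whenever $|x'-x|\le\eta$.

*Proof.* (i) Suppose that $R(x)\ge1.01r$. On $|\tau|=r$, (2.1) gives $|\varphi_x|\le1-5\nu$. Cauchy's estimates give $|P_x-\varphi_x|\le100\cdot1.01^{-K}\le\nu$ there. So $x$ is not $r$-escaping.

(ii) Let $s$ be the maximum of $|P_x|$ on $|\tau|\le r$. Bernstein's inequality gives $s\le1-4\nu+\pi Ks/Q$, whence $s\le1-3\nu$.

The defect $P_x'-Y(P_x)$ vanishes to order $K$ at $0$, and it is bounded by $K/r+\Xi$ on $|\tau|\le r$. By Schwarz's lemma,

$$|P_x'-Y(P_x)|\le(K\Xi^2+\Xi)\,0.99^K\le\eta\qquad\text{for }|\tau|\le0.99r .$$

Suppose that $R(x')<0.99r$. On the segment from $0$ to an escape time of $x'$, let $\sigma$ be the first point with $|\varphi_{x'}(\sigma)|=1-\nu$. Lemma 3.2, applied at $x'$ with $y=P_x$, gives $|P_x(\sigma)|>1-3\nu$. This is a contradiction. □

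Consider the following procedure.

> **Procedure Escape.** Set $x=0$ and $r=r_0$. While $|x|<1/2$, do the following.
>
> 1. Replace $r$ by $0.9r$.
> 2. If $x$ is not $r$-escaping, replace $x$ by one of the four points $P_x(i^kr/2)$, $k=0,1,2,3$, that is $r$-escaping.
>
> Return $x$.

**PROPOSITION 3.1** Let $\Lambda\ge\exp(50a\log^2\Xi)$ and $\eta\le1/\Lambda$. Then the procedure is well-defined and stops after at most $30\log\Xi$ passes. Its output $x$ has the following properties.

(i) $1/2\le|x|\le0.9$ and $|\Delta(x)|\ge\Xi^{-1}$.

(ii) $|w(x)|^A|\Delta(x)|^B\ge\delta^{B+2}/\big(7\Theta^4(A+B+2)\big)$.

(iii) Every point $x^\circ$ with $|x^\circ|\le\eta$ is joined to a point $x^*$ with $|x^*-x|\le\Lambda\eta$ by a path in $\mathbf B(0,1)$ on which $F$ is constant and $\Delta\ne0$.

The cost is polynomial in $m$, $K$ and $\log\Xi$.

*Proof.* We show by induction that, between passes, $|x|\le0.9$ and $x$ is $r$-escaping. At the start this follows from (3.2) and Lemma 3.3(ii). As long as it holds, (3.2) and Lemma 3.3(i) give $r\ge0.09/\Xi$. So the next value of $r$ is still at least $\Xi^{-2}$. Since $r_0\le\Xi$, this also bounds the number of passes.

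Consider a pass in which $x$ has to be replaced, and let $r$ be the new value. By Lemma 3.3,

$$0.99r\le R(x)<1.01r/0.9<1.13r .$$

Put $\tau_k=i^kr/2$. As $|x|<1/2$, (2.1) gives $|\varphi_x|\le0.81$ on each segment $[0,\tau_k]$. Cauchy's estimates give

$$|P_x(\tau_k)-\varphi_x(\tau_k)|\le\eta . \tag{3.5}$$

Hence all four candidates have norm at most $0.9$.

Choose $k$ such that $\tau_k$ makes an angle of at most $\pi/4$ with an escape time $\tau^*$ of $x$. By (3.3),

$$R(\varphi_x(\tau_k))^2\le R(x)^2-\frac{R(x)\,r}{\sqrt2}+\frac{r^2}4<0.73r^2 .$$

So $R(\varphi_x(\tau_k))<0.99r$. By (3.5) and Lemma 3.3(ii), the candidate $P_x(\tau_k)$ is $r$-escaping. This completes the induction.

At the output, $R(x)<1.01r_0$. Thus (i) and (ii) follow from Lemma 3.1.

For (iii), start at $x^\circ$. Whenever the procedure moves by a time $\tau_k$, follow the exact flow along $[0,\tau_k]$. Suppose that before such a move the exact point is within $\eta'$ of the computed point $x$, where $\eta\le\eta'\le\Xi^{-3a}$. Apply Lemma 3.2 on initial parts of the segment. It shows that the exact solution exists on the whole segment and stays within $\Xi^a\eta'$ of $\varphi_x$. On this arc $F$ is constant. Moreover $\Delta\ne0$ on it, because $|\Delta(\varphi_x)|\ge\Xi^{-1}$ and $\Theta\Xi^{-2a}<\Xi^{-1}$.

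By (3.5), the distance after the move is at most $2\Xi^a\eta'$. The choice of $\Lambda$ gives

$$(2\Xi^a)^{30\log\Xi}\eta\le\Xi^{-3a}\Lambda\eta\le\Xi^{-3a},$$

so the argument applies to every move, and (iii) follows.

Finally, the coefficients of $P_x$ are computed recursively from $\varphi'=Y(\varphi)$. This requires arithmetic on power series truncated at order $K$, together with determinants computed without division (Berkowitz, 1984). □

## 4. Global theory

We now prove Theorem 1.1. Put $n=m-c\ge\ell$, and regard $X_p$ as a map into $\mathbb C^n$ by appending zeros. Let $L$ be an integer within a factor two of $\log\big(10m\Gamma/(\varepsilon\kappa\min\{1,J\})\big)$ and not smaller than it. Set

$$\lambda=\frac{\kappa\varepsilon}{128},\qquad\Theta=\Big(\frac{10^4\Gamma^2}{\varepsilon}\Big)^m,\qquad B=\Big\lceil\frac{64L}\kappa\Big\rceil,\qquad A=\Big\lceil\frac{2000BmL}\kappa\Big\rceil .$$

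Then $\log(1/\lambda)\le2L$ and $\log\Theta\le6mL$. Put $\Xi=2^{30A^2}$, and let $\Lambda$ be a power of two as in Proposition 3.1, with $\log\Lambda=O(A^4)$. Define

$$u(p)=\log\frac{\Gamma}{\|X(p)\|},\qquad v(p)=\log\frac{\Gamma^c}{J_p(0)},\qquad\Phi(p)=Au(p)-Bv(p).$$

By (C1), both $u$ and $v$ are nonnegative. Also $v(p_0)\le mL$, and $u(p)<L$ whenever $\|X(p)\|>\varepsilon$.

**One step.** Suppose that $\|X(p)\|>\varepsilon$ and $v(p)\le A$. Let $T:\mathbb C^m\to\mathbb C^n$ be linear, with $T^*$ an isometry onto $\ker\mathrm Dg_p(0)$. For a root of unity $\zeta$, put

$$w=1+\frac{12\Gamma}\varepsilon\,\omega,\qquad F(\omega,z)=\big(g_p(z),\ wX_p(z)-X_p(0)-\lambda\zeta Tz\big). \tag{4.1}$$

Apart from the small term in $\lambda$, the second component expresses the Newton homotopy $X_p(z)=X_p(0)/w$.

Splitting $\mathbb C^m$ into $\ker\mathrm Dg_p(0)$ and its orthogonal complement gives

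$$|\Delta(0)|=J_p(0)\,\big|\det(\mathrm DX_p(0)T^*-\lambda\zeta I)\big| .$$

The determinant is a polynomial in $\zeta$ of degree $n$, whose leading coefficient has modulus $\lambda^n$. Let $\zeta$ maximize its modulus among the roots of unity whose order divides the least power of two exceeding $n$. By the discrete Fourier transform, this maximum is at least $\lambda^n$. We may therefore take

$$\delta=e^{-v(p)}\lambda^n .$$

We have $|F|\le40\Gamma^2/\varepsilon$ on $\mathbf B(0,3)$. Cauchy's estimates show that $\Theta$ is a bound of the kind required in Section 3. Since $\log(\Theta/\delta)\le3A$, (3.1) holds as well. Hadamard's inequality, applied to the two blocks of rows, gives

$$|\Delta(\omega,z)|\le\Theta J_p(z)\qquad\text{on }\mathbf B(0,1). \tag{4.2}$$

The step consists of running Procedure Escape with a tolerance $\eta$ and passing from its output $x=(\omega,z)$ to the point $p'=\psi_p(z)$.

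Say that $p$ is *$\eta$-close to $Z$* if $\psi_p(y)$ is a regular zero of $g$ lying in $Z$ for some $|y|\le\eta$.

**LEMMA 4.1** Suppose that $\|X(p)\|>\varepsilon$, $v(p)\le A$ and $p$ is $\eta$-close to $Z$, where

$$\Gamma\Lambda\eta\le\lambda/(4\Theta^4\Xi). \tag{4.3}$$

Then $p'$ is $\Gamma\Lambda\eta$-close to $Z$. Moreover, either $\|X(p')\|\le\varepsilon$ or

$$\Phi(p')-\Phi(p)\ge A\kappa/8-2v(p)-60BmL. \tag{4.4}$$

*Proof.* Apply Proposition 3.1(iii) with $x^\circ=(0,y)$, and write $x^*=(\omega^*,z^*)$. Along the resulting path, $g_p=0$ and $\Delta\ne0$. By (4.2), its projection to $M$ is a path of regular zeros. Hence $\psi_p(z^*)\in Z$.

Let $\chi$ be given by (C3) and put $y'=\chi(z^*)$. Then $\psi_{p'}(y')=\psi_p(z^*)$, and $|y'|\le\Gamma\Lambda\eta$ by Schwarz's lemma. This proves the first assertion. (If $c=0$, simply take $y=y'=0$.)

Next we estimate $v(p')$. Since $g_p(z^*)=0$,

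$$\mathrm Dg_p(z^*)=U(z^*)\,\mathrm Dg_{p'}(y')\,\mathrm D\chi(z^*),\qquad\|\mathrm D\chi(z^*)\|\le2\Gamma .$$

Thus $J_p(z^*)\le(2\Gamma^2)^cJ_{p'}(y')\le\Theta J_{p'}(y')$. Proposition 3.1(i) and (4.3) give $|\Delta(x^*)|\ge|\Delta(x)|/2$. Together with (4.2), this yields

$$J_{p'}(y')\ge|\Delta(x)|/(2\Theta^2).$$

By (C1), $J_{p'}$ is $\Theta$-Lipschitz on $\mathbf B(0,1)$. So (4.3) gives $J_{p'}(0)\ge|\Delta(x)|/(4\Theta^2)$, and therefore

$$v(p')\le-\log|\Delta(x)|+4\log\Theta. \tag{4.5}$$

For $c=0$ this inequality is immediate from $|\Delta|\le\Theta$.

We turn to the residual. Since $F(x^*)=F(x^\circ)$, we have $|F(x)-F(0)|\le2\Theta\Lambda\eta\le\lambda$. The second component of (4.1) then gives

$$|w(x)|\,|X_p(z)|\le\|X(p)\|+2\lambda\le(1+\kappa/64)\,\|X(p)\| .$$

If $|\omega|\ge1/4$, then $|w(x)|\ge2\Gamma/\varepsilon$, and $\|X(p')\|\le\varepsilon$ by (C2). Otherwise $|z|^2\ge3/16$, because $|x|\ge1/2$. In this case (C2) gives

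$$u(p')\ge u(p)+\log|w(x)|+\kappa/8. \tag{4.6}$$

Finally, Proposition 3.1(ii) reads

$$A\log|w(x)|+B\log|\Delta(x)|\ge-(B+2)\big(v(p)+n\log(1/\lambda)\big)-\log\big(7\Theta^4(A+B+2)\big).$$

Combining this with (4.5) and (4.6), we obtain

$$\Phi(p')-\Phi(p)\ge\frac{A\kappa}8-2v(p)-(B+2)n\log\frac1\lambda-4B\log\Theta-\log\big(7\Theta^4(A+B+2)\big).$$

The last three terms total at most $54BmL+\log(21A)\le60BmL$ in absolute value. This proves (4.4). □

*Proof of Theorem 1.1.* Put $j_{\max}=\lceil32L/\kappa\rceil$ and

$$\eta_j=(\Gamma\Lambda)^{\,j-j_{\max}}\,\frac{\lambda}{4\Theta^4\Xi},\qquad0\le j\le j_{\max}.$$

As long as $\|X(p_j)\|>\varepsilon$, obtain $p_{j+1}$ from $p_j$ by one step with tolerance $\eta_j$.

We claim that, as long as the algorithm has not stopped, $j<j_{\max}$, the point $p_j$ is $\eta_j$-close to $Z$, and

$$\Phi(p_j)\ge\Phi(p_0)+jA\kappa/16 . \tag{4.7}$$

This is clear for $j=0$. Assume it for $j$. Since $\Phi(p_0)\ge-BmL$ and $u(p_j)<L$,

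$$v(p_j)\le mL+AL/B\le mL+A\kappa/64\le A .$$

Thus Lemma 4.1 applies, and $p_{j+1}$ is $\eta_{j+1}$-close to $Z$. If the algorithm does not stop at $p_{j+1}$, then

$$\Phi(p_{j+1})-\Phi(p_j)\ge\frac{A\kappa}8-\frac{A\kappa}{32}-62BmL\ge\frac{A\kappa}{16},$$

by the choice of $A$. This proves (4.7) for $j+1$. Moreover, $\Phi(p_{j+1})<AL$ and $\Phi(p_0)\ge-AL$. So (4.7) forces $j+1<32L/\kappa$, and the claim follows.

The algorithm therefore stops after at most $j_{\max}$ steps. Its output has residual at most $\varepsilon$ and is $\varepsilon$-close to $Z$. Each step can use a Taylor order

$$K=O(\log(1/\eta_0))=O(A^4L/\kappa),\qquad\text{where }A=O(mL^2/\kappa^2).$$

The cost bound now follows from Proposition 3.1. □

## 5. Initial points for Newton's method

Let $M$ carry a complete Riemannian metric, let $E$ carry a metric connection, and let $\ell=m$. Newton's method for $X$ is

$$q_{k+1}=\exp_{q_k}\big(-\mathrm DX(q_k)^{-1}X(q_k)\big). \tag{5.1}$$

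The next lemma is a standard form of the Kantorovich theorem. We include the argument, which works along broken geodesics as in Li & Wang (2006).

**LEMMA 5.1** Suppose that $\|\mathrm DX(q_0)^{-1}\|\le\mu$, that $\|\mathrm D^2X\|\le b$ on the ball of radius $1/(2\mu b)$ about $q_0$, and that $\|X(q_0)\|\le1/(8b\mu^2)$. Then (5.1) is well-defined and converges to a zero $q^*$ in this ball, with

$$d(q_k,q^*)\le3\mu\,(1/4)^{2^k-1}\|X(q_0)\| .$$

*Proof.* Transport $\mathrm DX$ along a broken geodesic from $q_0$ of length less than $1/(2\mu b)$. It changes by at most $1/(2\mu)$, so $\|\mathrm DX^{-1}\|\le2\mu$ along the path. As long as the iterates form such a path, the $k$th step has length at most $2\mu\|X(q_k)\|$, and Taylor's formula gives

$$\|X(q_{k+1})\|\le2b\mu^2\|X(q_k)\|^2 .$$

By induction, $\|X(q_k)\|\le(1/4)^{2^k-1}\|X(q_0)\|$, and the total length is at most $3\mu\|X(q_0)\|<1/(2\mu b)$. The estimate follows by summation. □

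**COROLLARY 5.1** Assume the hypotheses of Theorem 1.1 with $\ell+c=m$, and let $\mu\ge1$ be given.

(i) Let $c=0$. Suppose that $\|\mathrm D^2X\|\le\Gamma$ on $M$, and that $\|\mathrm DX(p)^{-1}\|\le\mu$ whenever $\|X(p)\|\le1/\mu$. Then the algorithm yields a point from which (5.1) converges quadratically to a zero of $X$.

(ii) Put $H_p=(g_p,X_p)$. Suppose that $\|\mathrm DH_p(0)^{-1}\|\le\mu$ whenever $\|X(p)\|\le1/\mu$ and $\psi_p(\mathbf B(0,1/\mu))$ meets $Z$. Then the algorithm yields a point $p$ such that Newton's method for $H_p$, started at $0$, converges quadratically to a zero of $X$ on $Z$.

In both cases the cost is polynomial in $m$, $1/\kappa$, $\log\Gamma$, $\log^+(1/J)$ and $\log\mu$.

*Proof.* For (i), take $\varepsilon=1/(8\Gamma\mu^2)$ and apply Lemma 5.1.

For (ii), take $\varepsilon=1/(64\Gamma^2\mu^2)$, and let $y$ be as in Theorem 1.1. On $\mathbf B(0,1)$ we have $\|\mathrm DH_p\|\le\Gamma$ and $\|\mathrm D^2H_p\|\le2\Gamma$. Also $|H_p(0)|\le2\Gamma\varepsilon$. So Lemma 5.1 applies in $\mathbb C^m$ with $b=2\Gamma$.

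It remains to show that the limit lies on $Z$. On $\mathbf B(0,1/(4\mu\Gamma))$ we have $\|\mathrm DH_p(0)^{-1}\mathrm DH_p-I\|\le1/2$. Hence $H_p$ maps this ball biholomorphically onto a set containing $\mathbf B(H_p(0),1/(8\Gamma\mu^2))$. The latter ball contains the segment from $H_p(y)=(0,X_p(y))$ to $0$. The preimage of this segment is a path of regular zeros of $g$ from $y$ to the limit. □

At the point obtained in (i), the bound on $\mathrm D^2X$ gives the γ-conditions with $\gamma=\mu\Gamma/2$. Thus $\alpha\le1/16$, well inside the threshold of (1.1).

## 6. Application to projective varieties

Represent points of $\mathbb P^m$ by unit vectors. For such a vector $p$, compute an isometry $W_p:\mathbb C^m\to p^\perp$ and put $\psi_p(z)=[p+W_pz]$.

*Proof of Theorem 1.2.* Let $d_i=\deg f_i$. Regard $X=(f_1,\dots,f_\ell)$ as a section of $\bigoplus\mathcal O(d_i)$, with

$$\|X([x])\|^2=\sum_i|f_i(x)|^2|x|^{-2d_i}.$$

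Put $X_p(z)=f(p+W_pz)$ and $g_p(z)=g(p+W_pz)$. Condition (C1) holds with $\Gamma=4^d\sqrt m$. For $|z|\le1$,

$$\|X(\psi_p(z))\|\le(1+|z|^2)^{-1/2}|X_p(z)|\le e^{-|z|^2/4}|X_p(z)| ,$$

so (C2) holds with $\kappa=1/4$.

For (C3), let $q=(p+W_pz)/\sqrt{1+|z|^2}$ and $t(y)=\langle p+W_py,q\rangle$. If $|y-z|<1/2$, then $1/2<|t(y)|<2$. We may take

$$\chi(y)=W_q^*(p+W_py)/t(y),\qquad U=\operatorname{diag}\big(t(y)^{\deg g_i}\big).$$

By Euler's identity, $J_{p_0}(0)=J$. Requests for Taylor coefficients have cost polynomial in $S$, $m$ and the order. Theorem 1.1 now applies. □

**REMARK 6.1** The variety need not be a complete intersection. Suppose that $Z$ is irreducible of codimension $c$, and that the Jacobian of some list of forms vanishing on $Z$ has rank $c$ at $p_0\in Z$. Select $c$ of these forms with independent differentials at $p_0$. The other components of their zero set do not affect the conclusion.

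**COROLLARY 6.1** Let $Z_1,Z_2\subset\mathbb P^m$ be irreducible varieties with $\dim Z_1+\dim Z_2\ge m$. Suppose that each is given by equations and a regular point as in Theorem 1.2, with Jacobians $J_1$ and $J_2$. A point within distance $\varepsilon$ of both varieties can be computed at a cost polynomial in $m$, $d$, $S$, $\log(1/\varepsilon)$ and $\log^+(1/J_i)$.

*Proof.* The product of the cones over $Z_1$ and $Z_2$ defines an irreducible variety in $\mathbb P^{2m+1}$ of dimension at least $m+1$. It is a component of the zero set of the two systems taken together. The normalized pair of given points is a regular zero, with Jacobian at least $2^{-dm}J_1J_2$.

Apply Theorem 1.2 to the $m+1$ linear forms $(x_i-y_i)/\sqrt2$, with accuracy a small multiple of $\varepsilon/\sqrt m$. In the output $(x,y)$, the vectors $x$ and $y$ nearly coincide, have norm close to $1/\sqrt2$, and lie close to the respective cones. Return $[x]$. □

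**COROLLARY 6.2** Let $1\le k<\min\{m_1,m_2\}$. Consider fewer than $k(m_1+m_2-k)$ forms on complex $m_1\times m_2$ matrices, given as in Theorem 1.2. One can compute a matrix of unit Frobenius norm, within $\varepsilon$ of a matrix of rank at most $k$, on which all these forms have modulus at most $\varepsilon$. The cost is polynomial in $m_1$, $m_2$, $d$, $S$ and $\log(1/\varepsilon)$.

*Proof.* Let $g$ consist of the $c=(m_1-k)(m_2-k)$ minors of order $k+1$ that contain the leading $k\times k$ block. They have straight-line programs of polynomial length and are bounded by $1$ on the unit sphere. At $p_0=k^{-1/2}\operatorname{diag}(I_k,0)$ we have $J=k^{-kc/2}$. The component through $p_0$ is the variety of matrices of rank at most $k$. Apply Theorem 1.2. □

The last corollary concerns polynomial vector fields on the sphere and uses a bundle that is not a sum of line bundles in general.

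**COROLLARY 6.3** Let $f:\mathbb C^{m+1}\to\mathbb C^{m+1}$ be homogeneous of degree $d\ge1$, bounded by $1$ on the unit sphere and given by a division-free straight-line program of length $S$. A unit vector $p$ with $|f(p)-\langle f(p),p\rangle p|\le\varepsilon$ can be computed at a cost polynomial in $m$, $d$, $S$ and $\log(1/\varepsilon)$.

*Proof.* The class of $f(x)$ modulo $x$ is a section $X$ of $T\mathbb P^m\otimes\mathcal O(d-1)$, with norm $\operatorname{dist}(f(x),\mathbb Cx)/|x|^d$. For $x=p+W_pz$, put

$$X_p(z)=W_p^*f(x)-\langle f(x),p\rangle z .$$

Then $f(x)-\langle f(x),p\rangle x=W_pX_p(z)$. Hence (C1) and (C2) hold with $\Gamma=4^{d+1}$ and $\kappa=1/4$. Apply Theorem 1.1 with $c=0$. □

## 7. Conclusion

For holomorphic sections of positive bundles, a small residual can be reached deterministically in polynomial time, both on the manifold and on any subvariety of sufficient dimension with a known regular point. Under the nondegeneracy assumptions of Corollary 5.1, this supplies the initial point that the point estimate theory requires.

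The results have limits. The bounds count arithmetic operations rather than bit operations, and the degree of the polynomial is large. Without nondegeneracy, a small residual need not mean a small distance to a zero. Bundles that are only semipositive, and real zeros of real vector fields, are not covered.
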